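# Distribution-Free Linear Prediction and Its Exact Exponential Cost

Claude

*Autonomous unpublished manuscript*

*Abstract*—Guarantees for adaptive linear prediction usually depend on the amplitude of the signal, or on its spectrum and mixing rate, and they deteriorate when the signal is highly predictable. We determine what is attainable when performance is measured only against the error of the best linear predictor of order $p$. The answer is governed by $\beta=\exp(4G/\pi)=3.2099\ldots$, where $G$ is Catalan's constant. Up to factors polynomial in $p$, the number $\beta^p$ is the best ratio of sequential error to minimum-phase batch error over all real sequences, and the best ratio of mean-square error to Wiener error over all stationary processes. It is also the number of samples needed to come within a factor of two of the Wiener error when the residual has bounded peak-to-rms ratio. This lower bound holds even for correctly specified stable autoregressions with bounded martingale-difference innovations. Polynomially many samples suffice if the conditional variance of the innovations is also bounded below, or, for every stationary process, if the loss saturates. With a saturating loss, model order weighting removes the need to know $p$. With squared error, not knowing the order raises the best ratio to $p^{(2+o(1))p}$.

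*Index Terms*—Competitive ratio, individual sequences, least squares methods, linear prediction, model order, sample complexity, universal methods.

## I. INTRODUCTION

Linear prediction is useful because the error in predicting a signal is often far smaller than the signal itself. A linear predictor of order $p$ is specified by its error filter $a(z)=1+a_1z+\cdots+a_pz^p$, whose output is the prediction error
$$(ax)[t]=x[t]+\sum_{k=1}^p a_kx[t-k].$$
Let $\mathcal S_p$ be the compact set of real *minimum-phase* filters
$$a(z)=\prod_{j=1}^p(1-\alpha_jz),\qquad |\alpha_j|\le1 .$$
For data $x^n=x[1],\dots,x[n]$, the batch errors and the error of a sequential predictor $\hat x$ are
$$E_n(x,a)=\sum_{t=1}^n(ax)[t]^2,\qquad E_n^p(x)=\min_{a\in\mathcal S_p}E_n(x,a),\qquad l_n(x,\hat x)=\sum_{t=1}^n(x[t]-\hat x[t])^2. \tag{1}$$

By a *stationary process* we mean a strictly stationary real process with finite second moment. Its Wiener error of order $p$ is
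$$\sigma_p^2=\min_a\ \mathbb E\,(ax)[t]^2 . \tag{2}$$
The output $e[t]$ of a minimizing filter is the *Wiener residual*. The minimum over all filters of order $p$ is attained in $\mathcal S_p$, because replacing $\alpha_j$ with $|\alpha_j|>1$ by $1/\bar\alpha_j$ divides the error by $|\alpha_j|^2$.

Singer and Feder [1] showed that, on sequences bounded by $A$, weighting $M$ recursive least squares (RLS) predictors by their past performance loses at most $8A^2\ln M$ relative to the best of them. Learning the coefficients costs a further amount of order $A^2p\ln n$ [2]. Such bounds become comparable to the Wiener error only when $n$ exceeds $pA^2/\sigma_p^2$. Thus the better a signal can be predicted, the longer one must wait for the guarantee to say so. It was already observed in [1] that the constant in the weights needs to bound only the prediction errors.

We ask whether the amplitude can be removed altogether, with no spectral, mixing, or Gaussian assumption in its place. For a stationary process, we compare the error in predicting $x[n+1]$ from $x^n$ with $\sigma_p^2$. For individual sequences, we say that a predictor has *ratio $K$ at order $p$* if
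$$l_n(x,\hat x)\le K\,E_n^p(x)$$
for every $n$ and every real sequence that starts from rest, meaning $x[t]=0$ for $t\le0$. Some restriction on the competing filters is needed here. On the sequences $(\delta,\pm1)$, an unrestricted first-order filter has total error $\delta^2$, so no finite ratio would be possible.

We show that such guarantees exist and find their exact exponential dependence on $p$. We then give two circumstances in which the dependence is polynomial. Finally, we show that an unknown order, whose cost is negligible in [1], has a superexponential cost once the amplitude bound is removed.

Section II reviews earlier work and the known tools that we use. Section III states and proves the results. Section IV discusses computation, Section V gives examples, and Section VI lists what remains open.

## II. AN OVERVIEW OF EARLIER GUARANTEES

In the deterministic setting, logarithmic redundancy for linear prediction goes back to Merhav and Feder [3]. Sharp forms follow from the forecaster of Vovk [4] and Azoury and Warmuth [5]; see [2]. Uniformity over the coefficients and regressors is studied in [6], [7], where the outcomes remain bounded.

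Ghai *et al.* [8] allow the growing outputs of marginally stable systems. Pai and Zheng [9] obtain logarithmic regret for such systems by supplying least squares with an auxiliary prediction, or hint, a device also found in [10]. Marsden and Hazan [11] exploit the tolerance of second-order methods for exponentially large coefficients. These are additive bounds whose constants depend on bounds for the system or its signals. Energy ratios are the usual criterion in $H^\infty$ filtering [12] and in minimax estimation with finitely many models [13]. We know of no earlier determination of how the best ratio against $\mathcal S_p$ grows with $p$.

In the probabilistic setting, Davisson [14] obtained the relative excess error $p/n$ for a fixed Gaussian process as $n\to\infty$. Later oracle inequalities cover much larger classes under spectral and weak-dependence conditions [15]–[17]. Han, Jana, and Wu [18] dispensed with mixing for finite-state Markov chains under logarithmic loss. Exponential lower bounds are known for controlling [19] and identifying [20] unknown linear systems. Our lower bound concerns the passive prediction of a scalar signal, where nothing has to be stabilized or identified.

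We use three known tools. Below, $\|\cdot\|$ is the Euclidean norm of a coefficient sequence and $\langle f\rangle$ is the mean of $f$ over the unit circle. The letters $c,C$ denote positive absolute constants that may change from line to line. Ties between minimizers are broken lexicographically.

The first tool is a lemma of Halász [21, Lemma 10.8]; see also [22]. For every $k\ge1$ there is a polynomial $P_k$ of degree at most $k$ with $P_k(0)=1$, $P_k(1)=0$, and $|P_k|\le\exp(2/k)$ on the closed unit disk. Given $h=\prod_j(1-\alpha_jz)\in\mathcal S_p$, form $\prod_jP_k(\alpha_jz)/(1-\alpha_jz)$ and take the real parts of its coefficients. This gives a real polynomial $g$ with
$$g(0)=1,\qquad \deg g\le(k-1)p,\qquad |gh|\le\exp(2p/k)\ \text{ on the unit circle}. \tag{3}$$

The second tool is the RLS energy identity [23]. Put $\phi_t=(x[t-1],\dots,x[t-p])^T$ and $R_t=\sum_{s=1}^t\phi_s\phi_s^T$. For $\rho\ge0$, let
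$$V_t(\rho)=\min_a\{E_t(x,a)+\rho\|a\|^2\},$$
where the minimum is over all error filters of order $p$. Given a regularization $\rho_t$ chosen from the past, RLS predicts $x[t]$ with a filter attaining $V_{t-1}(\rho_t)$. Denote its error by $\xi_t$, and set
$$\gamma_t=\bigl(1+\phi_t^T(\rho_tI+R_{t-1})^{-1}\phi_t\bigr)^{-1},$$
with $\gamma_t=0$ if the inverse does not exist. The number $\gamma_t$ is known before $x[t]$ is seen, and
$$\gamma_t\xi_t^2\le V_t(\rho_t)-V_{t-1}(\rho_t), \tag{4}$$
with equality when the inverse exists.

The third tool is *averaging over window lengths*, as used in [18]. Suppose that a predictor is run for $t=1,\dots,N$ and may read $n_0$ samples preceding time 1. At step $t$ it applies some function to the latest $n_0+t-1$ samples. Given $n\ge n_0+N-1$ samples of a stationary process, choose $t$ uniformly at random and use that function to predict $x[n+1]$. The expected loss equals the expected average loss of the run. For squared error, convexity allows the random choice to be replaced by the average of the $N$ predictions.

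## III. MAIN RESULTS

Let
$$G=\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2},\qquad \beta=\exp(4G/\pi)=3.2099\ldots$$
The basic predictor, which we call *stable least squares*, predicts $x[t]$ with a filter $b\in\mathcal S_p$ that minimizes
$$\sum_{i=1}^{p^2}(bx)[t-i]^2 .$$
It reads only the last $p^2+p$ samples and has no scale parameter. We denote its error by $\zeta_t$.

**Theorem 1:** *Stable least squares has ratio $Cp^2\beta^p$ at order $p$. For every stationary process, its mean-square error is at most $Cp^2\beta^p\sigma_p^2$.*

*Conversely, no sequential predictor has ratio less than $c\beta^p$ at order $p$. For every $n$ and every predictor of $x[n+1]$ from $x^n$, there is a stationary ergodic process with $\sigma_p>0$ on which the mean-square error is at least $c\beta^p\sigma_p^2$.*

Thus a finite ratio is attainable with no assumptions, but no record length brings it uniformly close to one. Longer records do help when the peaks of the residual are controlled.

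**Theorem 2:** *For $n\ge4p^2$ there is a predictor, depending only on $p$ and $n$, such that every stationary process satisfies*
$$\mathbb E(x[n+1]-\hat x[n+1])^2\le\sigma_p^2+Cp^4\beta^p\,\frac{\ln n}{n}\ \mathbb E\max_{1\le t\le n}e[t]^2. \tag{5}$$
*Conversely, for every $n$ and every predictor there is a stationary, ergodic, strictly stable autoregression of order $p$, whose residual is a martingale difference with $|e[t]|\le2\sigma_p$ and $\sigma_p>0$, such that*
$$\mathbb E(x[n+1]-\hat x[n+1])^2\ge\sigma_p^2\Bigl(1+\frac{c\,\beta^p}{p^2(n+p^4)}\Bigr). \tag{6}$$

**Corollary 1:** *Let $n^*(p)$ be the least $n$ for which some predictor has mean-square error at most $2\sigma_p^2$ on all stationary processes with $|e[t]|\le2\sigma_p$. Then*
$$c\,p^{-2}\beta^p-p^4\le n^*(p)\le Cp^5\beta^p,\qquad\text{and so}\qquad \lim_{p\to\infty}\frac{\ln n^*(p)}{p}=\frac{4G}{\pi}.$$

The corollary follows directly from (5) and (6). The processes in (6) alternate between activity and silence. The next result shows that the exponential cost disappears when the innovations cannot fall silent.

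**Theorem 3:** *Let $\kappa\ge1$ and $0<\varepsilon\le1$. If $n\ge C_\kappa p^5/\varepsilon^4$, there is a predictor with mean-square error at most $(1+\varepsilon)\sigma_p^2$ on every stationary process satisfying*
$$|e[t]|\le\kappa\sigma_p,\qquad \mathbb E(e[t]\mid x[s],\,s<t)=0,\qquad \mathbb E(e[t]^2\mid x[s],\,s<t)\ge\sigma_p^2/\kappa .$$

For general processes, the exponential cost comes from rare, very large errors. To separate them from the rest, define the saturating loss $\ell_\lambda(u)=\min(u^2,\lambda)$.

**Theorem 4:** *Let $x$ be any real sequence, with arbitrary known samples before time 1.*

*(a) Given $p$ and $N$, there is a predictor such that, simultaneously for all $\lambda>0$,*
$$\sum_{t=1}^N\ell_\lambda(x[t]-\hat x[t])\le E_N^p(x)+C\lambda p^2\ln(2N). \tag{7}$$

*(b) Given $\lambda$ and $M$, there is a predictor satisfying (7) simultaneously for all $N$ and all $p\le M$, with $32\lambda\ln M$ added to the right side.*

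**Corollary 2:** *For $n\ge2$ there are randomized predictors such that every stationary process satisfies*
$$\mathbb E\,\ell_\lambda(x[n+1]-\hat x[n+1])\le\sigma_p^2+C\lambda p^2\,\frac{\ln n}{n}.$$
*One such predictor is given $p$ and works for all $\lambda$. Another is given $\lambda$ and works for all $p$.*

This follows by averaging over window lengths with $M=n_0=\lfloor\sqrt n\rfloor$. For $p>\sqrt n$ the bound is trivial. Part (b) of Theorem 4 is twice universal in the sense of [1], with a freely chosen saturation level in place of $A^2$. Without saturation, universality over the order is much more expensive.

**Theorem 5:** *There is a single sequential predictor that has ratio $p^{(2+o(1))p}$ at every order $p$. Conversely, if a predictor has ratio $K_1$ at order 1 and ratio $K_p$ at order $p$, then*
$$K_p\ge\Bigl(\frac{2p}{\pi\ln(K_1+3)}\Bigr)^{2p}. \tag{8}$$

The idea behind these results is to ask how far apart the next predictions of two filters can be when both have fitted the past well. The answer is an explicit geometric mean over the unit circle. For $a,b\in\mathcal S_p$ and $\eta>0$, define
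$$\mathcal M_\eta=\exp\bigl\langle\ln(\eta|a|^2+|b|^2)\bigr\rangle,\qquad D[t]=(ax)[t]-(bx)[t].$$
The quantity $|D[t]|$ is the distance between the two predictions, and it does not depend on $x[t]$.

**Lemma 1:** *(a) For every sequence and every $k\ge1$,*
$$D[t]^2\le\bigl(\exp(4p/k)\mathcal M_\eta-1-\eta\bigr)\sum_{i=1}^{kp}\Bigl((ax)[t-i]^2+\frac{(bx)[t-i]^2}{\eta}\Bigr).$$

*(b) Put $\Delta_0=0$ and, maximizing over nonzero $x^L$ that start from rest,*
$$\Delta_L=\max\frac{D[L+1]^2}{E_L(x,a)+E_L(x,b)/\eta}.$$
*Suppose that every $x$ supported on $[1,L]$ satisfies*
$$\eta\|ax\|^2+\|bx\|^2\le\chi\,\bigl(\eta E_L(x,a)+E_L(x,b)\bigr),$$
*where the norms include the outputs after time $L$. Then*
$$\max_{j\le L}\Delta_j\ge\chi^{-p/L}\mathcal M_\eta-1-\eta .$$

*Proof:* By the Fejér–Riesz theorem [24], $\eta|a|^2+|b|^2=\mathcal M_\eta|h|^2$ on the unit circle for some $h\in\mathcal S_p$. Take $g$ from (3). Then
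$$\eta\|ga\|^2+\|gb\|^2\le\exp(4p/k)\mathcal M_\eta ,$$
and the constant coefficients contribute $1+\eta$ to the left side. Since filters commute, $(gb)(ax)=(ga)(bx)$. At time $t$ this identity reads
$$D[t]=\sum_{i=1}^{kp}\bigl\{(ga)_i\,(bx)[t-i]-(gb)_i\,(ax)[t-i]\bigr\}. \tag{9}$$
The Cauchy–Schwarz inequality gives (a).

For (b), let $Q_L$ be the matrix of the positive definite form $\eta E_L(x,a)+E_L(x,b)$. With $u=(ax)[L+1]$ and $v=(bx)[L+1]$, passing from $L$ to $L+1$ adds
$$\eta u^2+v^2=(1+\eta)\Bigl(\frac{\eta u+v}{1+\eta}\Bigr)^2+\frac{\eta}{1+\eta}D[L+1]^2 .$$
Replacing the variable $x[L+1]$ by $(\eta u+v)/(1+\eta)$ is a change of variables with determinant one. The rank-one determinant formula therefore gives
$$\det Q_{L+1}=(1+\eta+\Delta_L)\det Q_L,\qquad \det Q_0=1 .$$

Let $T_L$ be the Toeplitz matrix of the form $\eta\|ax\|^2+\|bx\|^2$. Each ratio $\det T_{j+1}/\det T_j$ is a finite-past prediction error for the spectrum $\eta|a|^2+|b|^2$. By the Szegő–Kolmogorov formula [24], it is at least $\mathcal M_\eta$. The form $T_L-Q_L$ involves only the last $p$ samples, so its rank is at most $p$. Since $T_L\preceq\chi Q_L$,
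$$\mathcal M_\eta^L\le\det T_L\le\chi^p\det Q_L=\chi^p\prod_{j=0}^{L-1}(1+\eta+\Delta_j).$$
This proves (b). ∎

The next lemma identifies the worst pair of filters. The constant $\sqrt\beta$ also appears in Boyd's inequality for the factors of a polynomial [25].

**Lemma 2:** *For all $a,b\in\mathcal S_p$ we have $\mathcal M_1\le2\beta^p$. For $a=(1-z)^p$ and $b=(1+z)^p$, there is a sequence $w^L$ starting from rest, with $L\le p^2$, such that*
$$E_L(w,a)+E_L(w,b)=1,\qquad D[L+1]^2\ge\beta^p/32 .$$

*Proof:* The function
$$\Phi(\alpha,\alpha')=\bigl\langle\max(\ln|1-\alpha z|,\ \ln|1-\alpha'z|)\bigr\rangle$$
is subharmonic in each variable. Its maximum over $|\alpha|,|\alpha'|\le1$ is therefore attained with $|\alpha|=|\alpha'|=1$. In that case each of the two logarithms attains the maximum on a half circle. The contribution of a half circle is at most
$$\frac1{2\pi}\int_{\pi/2}^{3\pi/2}\ln\bigl(2\sin(\theta/2)\bigr)\,d\theta=\frac G\pi .$$
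Hence $\Phi\le2G/\pi$, with equality at $(1,-1)$. Pairing the factors of $a$ and $b$, and using $|a|^2+|b|^2\le2\max(|a|^2,|b|^2)$, gives $\mathcal M_1\le2\beta^p$.

Now let $a=(1-z)^p$ and $b=(1+z)^p$. The equality case gives $\mathcal M_1\ge\beta^p$. Expanding
$$1=2^{1-2p}\bigl((1-z)+(1+z)\bigr)^{2p-1}$$
gives $1=Ua+Vb$, where the polynomials $U$ and $V$ each have absolute coefficient sum at most $2^{p-2}$. For $x$ supported on $[1,L]$, it follows that
$$\|x\|^2\le2\cdot4^{p-2}\bigl(E_L(x,a)+E_L(x,b)\bigr).$$
Also $\|ax\|^2+\|bx\|^2\le2\cdot4^p\|x\|^2$. Thus Lemma 1(b) applies with $\eta=1$ and $\chi=16^p$.

Taking $L=p^2$ shows that $\Delta=\max_{j\le p^2}\Delta_j$ satisfies $2+\Delta\ge\beta^p/16$. Since $\Delta\ge\Delta_1=2p^2\ge2$, we get $\Delta\ge\beta^p/32$. ∎

*Proof of Theorem 1:* Fix $a\in\mathcal S_p$, and let $b$ be the filter selected at time $t$. Over the last $p^2$ samples, the error of $b$ is at most that of $a$. Lemma 1(a) with $\eta=1$ and $k=p$, together with Lemma 2, gives
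$$\bigl(\zeta_t-(ax)[t]\bigr)^2\le C\beta^p\sum_{i=1}^{p^2}(ax)[t-i]^2 . \tag{10}$$
Consequently,
$$\zeta_t^2\le C\beta^p\sum_{i=0}^{p^2}(ax)[t-i]^2. \tag{11}$$
Summing over $t$, or taking expectations, proves the two upper bounds.

For the lower bound on sequences, present $w^L$ from Lemma 2. The next prediction is at distance at least $|D[L+1]|/2$ from the prediction of one of the two filters. Let that filter's prediction be the next sample. Its total error remains at most one, while $l_{L+1}\ge\beta^p/128$.

We now turn this sequence into a stationary process. Set
$$r=1-\frac1{2p^2},\qquad b_\pm(z)=(1\pm rz)^p,\qquad y[t]=\frac{r^tw[t]}{4p}.$$
The residuals $u_\pm[t]=(b_\pm y)[t]$ are those of $w$ multiplied by $r^t/(4p)$. Hence
$$\sum_{t=1}^Lu_\pm[t]^2\le\frac1{16p^2},\qquad \sum_{t=1}^L|u_\pm[t]|\le\frac14. \tag{12}$$
Since $r^{L+1}\ge1/4$, the two predictions following $y^L$ differ by an amount $d$ with $d^2\ge c\beta^p/p^2$.

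For either sign, write $b=b_\pm$ and $u=u_\pm$. The impulse response of $1/b$ has absolute sum over lags $k$ and above at most
$$r^{k/2}(1-\sqrt r)^{-p}\le\exp\bigl(-k/(4p^2)\bigr)(4p^2)^p .$$
Thus there is $J\le Cp^4$ such that, after any inputs in $[-1,1]$ followed by $J$ zeros, the last $p$ outputs have magnitude at most $2^{-p}/(4p^2)$. Drive $1/b$ with the following cycle of inputs:

1. $n$ zeros.
2. The values $u[1],\dots,u[L]$, followed by one zero. Call this last step *critical*.
3. $J$ zeros.
4. For $p$ steps, the input $\sum_{i=1}^pb_ix[t-i]$, which makes $x[t]=0$.

Each input in the last phase has magnitude at most $1/(4p^2)$, and the cycle ends at rest. Repeating it with a uniformly random time origin gives a stationary ergodic process. Its period $N$ is the same for both signs.

By (12), $\sigma_p^2\le1/(8p^2N)$. Also $\sigma_p>0$, since a nonzero sample follows $p$ zeros. The $n$ samples preceding the critical step are the same for both signs, and the critical samples differ by $d$. For one of the signs, the mean-square error is therefore at least $d^2/(4N)\ge c\beta^p\sigma_p^2$. ∎

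To approach ratio one, we combine stable least squares with RLS. The following lemma is the usual log-determinant argument [4], [5], [8], arranged so that neither the amplitude nor the initial samples appear in the bound.

**Lemma 3:** *Let $0\le\rho_1\le\cdots\le\rho_N$, let $a\in\mathcal S_p$, and put $E=E_N(x,a)$. For arbitrary initial samples and every $\rho>0$,*
$$\sum_{t=1}^N\gamma_t\xi_t^2\le E+4^p\rho_N, \tag{13}$$
$$\sum_{t\le N:\ \rho_t\ge\rho}(1-\gamma_t)\le5p^2\ln(2N)+p\ln(1+E/\rho). \tag{14}$$

*Proof:* Since $V_t(\rho)$ is nondecreasing in $\rho$, summing (4) gives at most $V_N(\rho_N)$. Together with $\|a\|\le2^p$, this proves (13).

For (14), assume $N>p$, since otherwise the claim is immediate. Fix $v\in\mathbb R^p$. Let $u[t]=v^T\phi_t$ for $t\ge1$, and $u[t]=0$ otherwise. For $t\le p$,
$$|(au)[t]|\le2^p(v^TR_pv)^{1/2}.$$
For $p<t\le N$,
$$|(au)[t]|=\Bigl|\sum_{j=1}^pv_j(ax)[t-j]\Bigr|\le\|v\|\sqrt E .$$
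The coefficients of $1/a$ are dominated by those of $(1-z)^{-p}$, the first $N$ of which sum to $\binom{N+p-1}{p}\le N^p$. Recovering $u$ from $au$ gives
$$R_N\preceq4^pN^{2p+1}(R_p+EI),$$
and hence
$$\rho I+R_N\preceq(2N)^{2p+1}(1+E/\rho)(\rho I+R_p).$$
If $\rho_t\ge\rho$, then
$$1-\gamma_t\le-\ln\gamma_t\le\ln\frac{\det(\rho I+R_t)}{\det(\rho I+R_{t-1})}.$$
Summing over $t>p$, and bounding each of the first $p$ terms by one, proves (14). ∎

*Proof of Theorem 2:* Run both predictors for $N=n-p^2-p+1\ge n/2$ steps, with $n_0=p^2+p$ initial samples. For RLS, take $\rho_1=0$ and
$$\rho_t=4^{-p}\max_{1\le s<t}\zeta_s^2 .$$
Give weight $\gamma_t$ to the RLS prediction and weight $1-\gamma_t$ to the stable one. This is the hint construction of [9], [10], with stable least squares as the hint. By convexity, the squared error is at most $\gamma_t\xi_t^2+(1-\gamma_t)\zeta_t^2$.

Let $a\in\mathcal S_p$ attain (2), and put
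$$E=E_N(x,a),\qquad Z=Cp^2\beta^p\max_{1-p^2\le t\le N}e[t]^2 .$$
By (11), we can choose $C$ so that $\zeta_t^2\le Z$ for all $t\le N$ and $E\le NZ$. Then (13) gives $\sum_t\gamma_t\xi_t^2\le E+Z$. If $Z=0$, all errors vanish. Otherwise, put $\rho=4^{-p}Z/N$.

The times with $\rho_t<\rho$ form an initial segment. At all of them except the last, $\zeta_t^2<Z/N$. They therefore contribute at most $2Z$ to $\sum_t(1-\gamma_t)\zeta_t^2$. By (14), the remaining times contribute at most
$$Z\bigl(5p^2\ln(2N)+p\ln(1+4^pN^2)\bigr).$$
The total squared error is thus at most $E+CZp^2\ln(2N)$. The maximum defining $Z$ involves at most $n$ consecutive residuals, so averaging over window lengths proves (5).

For the lower bound, we modify the cycle in the proof of Theorem 1 in two ways. First, each prescribed input, clipped to $[-1,1]$, becomes a *target* $u$. The actual input is drawn afresh as
$$e[t]=\begin{cases}u,&\text{with probability }1/(1+|u|),\\ -\operatorname{sign}u,&\text{with probability }|u|/(1+|u|).\end{cases}$$
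It has conditional mean zero, and it misses the target with probability at most $|u|$. Second, between phases 2 and 3 we insert enough independent symmetric $\pm1$ inputs to fill half of the cycle. The period is now $N\le C(n+p^4)$.

Whatever has happened earlier, the targets in phase 4 have magnitude at most $1/(4p^2)$ until one is missed. Each cycle therefore ends at rest with conditional probability at least $3/4$. Started from rest, the states at the ends of cycles form a countable Markov chain that moves to zero with at least this probability from every state. It has a stationary ergodic version, and a uniformly random time origin makes $x$ stationary and ergodic.

The input is a martingale difference with respect to the past of $x$, so it is the Wiener residual. Thus $1/2\le\sigma_p^2\le1$ and $|e[t]|\le1\le2\sigma_p$.

By (12), a cycle starts at rest and hits all targets of phase 2 with probability at least $9/16$. On this event, the $n$ samples preceding the critical step form one fixed vector, the same for both signs. The conditional means of the critical sample differ by $d$. For one sign, the mean-square error therefore exceeds $\sigma_p^2$ by at least $d^2/(8N)$. This proves (6). ∎

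*Proof of Theorem 3:* Write $\sigma=\sigma_p$, let $a\in\mathcal S_p$ attain (2), and run RLS with $\rho_t=0$. Use the RLS prediction when $\gamma_t\ge1/(1+C_1\varepsilon)$, where $C_1$ is an absolute constant fixed below. Otherwise use stable least squares. If $\sigma=0$, then (11) and (13) show that all errors vanish. We therefore assume $\sigma>0$, and show that the second case is rare.

Put $k=\lceil p/\varepsilon\rceil$ and $m=kp$. Apply (3) to $a$ and let $F=ga$. Then $\deg F\le m$, $|F|\le\exp(2\varepsilon)$ on the unit circle, and $\|F-1\|^2\le\exp(4\varepsilon)-1$. With $\psi_s=(e[s-1],\dots,e[s-m])^T$, consider the event
$$\sum_{s=m+1}^{t-1}\psi_s\psi_s^T\succeq\frac{m\kappa^2\sigma^2}{\varepsilon}\,I. \tag{15}$$
For $v\ne0$, let $u[s]=v^T\phi_s$. Then $(Fu)[s]=q^T\psi_s$, where $q\neq0$ is the coefficient vector of $g(z)\sum_jv_jz^j$. On the event (15),
$$(Fu)[t]^2\le m\kappa^2\sigma^2\|q\|^2\le\varepsilon\sum_{s=m+1}^{t-1}(Fu)[s]^2\le\varepsilon\exp(4\varepsilon)\,v^TR_{t-1}v .$$
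In particular, $R_{t-1}$ is invertible. Since $u[t]=(Fu)[t]-\sum_{i=1}^mF_iu[t-i]$, we obtain $u[t]^2\le C_1\varepsilon\,v^TR_{t-1}v$ for every $v$. Hence $1/\gamma_t\le1+C_1\varepsilon$.

Let $T=t-m-1$. The matrix in (15) is the sum of two matrices. One is diagonal, with entries at least $T\sigma^2/\kappa$. The entries of the other are martingale sums with increments bounded by $\kappa^2\sigma^2$. By Azuma's inequality, these entries all have magnitude at most $T\sigma^2/(2\kappa m)$, except with probability $2m^2\exp(-c_\kappa T/m^2)$. When they do, the smallest eigenvalue is at least $T\sigma^2/(2\kappa)$. Thus there is $t_0\le C_\kappa p^5/\varepsilon^3$ such that, for each $t>t_0$, (15) fails with probability at most $\varepsilon/(p^24^p)$.

By (11), the expected squared error at any $t>t_0$ is at most
$$(1+C_1\varepsilon)\,\mathbb E\gamma_t\xi_t^2+C_\kappa\varepsilon\sigma^2 .$$
Average over the window lengths $t_0<t\le N$, with $N\ge2t_0/\varepsilon$, and apply (13). The resulting error is at most $(1+C_\kappa\varepsilon)\sigma^2$. Rescaling $\varepsilon$ completes the proof. ∎

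*Proof of Theorem 4:* We may assume $E=E_N^p(x)\le N\lambda$, since otherwise (7) is trivial. Both parts use the inequality
$$\ell_\lambda(\xi_t)\le\gamma_t\xi_t^2+(1-\gamma_t)\lambda. \tag{16}$$

For (a), let $\mathcal B_p\supset\mathcal S_p$ be the set of error filters of order $p$ with norm at most $2^p$. Run RLS with
$$\rho_t=4^{-p}\hat E_{t-1}/N,\qquad \hat E_t=\min_{a\in\mathcal B_p}E_t(x,a).$$
When $\rho_t=0$, use an exactly fitting filter from $\mathcal B_p$. Comparison with a filter attaining $\hat E_{t-1}$ shows that the filter $b$ used at time $t$ always satisfies
$$E_{t-1}(x,b)\le2\hat E_{t-1},\qquad \|b\|^2\le2\cdot4^pN .$$
Let $a$ attain $\hat E_t$. For $t>p$, the identity $a(bx)=b(ax)$ gives
$$\xi_t=\sum_{i=0}^pb_i(ax)[t-i]-\sum_{i=1}^pa_i(bx)[t-i],$$
so that $\xi_t^2\le8\cdot4^pN\hat E_t$.

Put $\theta=\lambda/(8\cdot4^pN^2)$. The times $t>p$ with $\hat E_t\le\theta$ have total loss at most $\lambda$. The first $p$ times, together with the first time at which $\hat E_t>\theta$, have total loss at most $(p+1)\lambda$. At all other times, $\rho_t\ge\rho:=4^{-p}\theta/N$. We have $4^p\rho_N\le\lambda$ and $E/\rho\le8\cdot16^pN^4$. Summing (16) over these times and applying Lemma 3 proves (7).

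For (b), let $\hat x_k[t]$ be the RLS prediction of order $k$ with constant regularization $4^{-k}\lambda$. Inequality (16) at level $16\lambda$ and Lemma 3 give
$$\sum_{t=1}^N\ell_{16\lambda}(x[t]-\hat x_p[t])\le E+C\lambda p^2\ln(2N). \tag{17}$$
Following [1], define the performance weights
$$W_k[t]=\exp\Bigl(-\frac1{32\lambda}\sum_{s=1}^{t-1}\ell_{16\lambda}(x[s]-\hat x_k[s])\Bigr),\qquad \mu_k[t]=\frac{W_k[t]}{\sum_{j=1}^MW_j[t]}.$$
Let $I_t$ be the interval of radius $2\sqrt\lambda$ centered at a $\mu[t]$-weighted median of the predictions. Clip each prediction to $I_t$, and let $\hat x[t]$ be the weighted average of the clipped values. We claim that
$$\sum_k\mu_k[t]\exp\Bigl(-\frac{\ell_{16\lambda}(x[t]-\hat x_k[t])}{32\lambda}\Bigr)\le\exp\Bigl(-\frac{\ell_\lambda(x[t]-\hat x[t])}{32\lambda}\Bigr). \tag{18}$$

If $x[t]\in I_t$, each clipped prediction has squared error at most $\ell_{16\lambda}(x[t]-\hat x_k[t])$. The function $y\mapsto\exp(-(x[t]-y)^2/(32\lambda))$ is concave on $I_t$, so (18) follows from Jensen's inequality.

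If $x[t]\notin I_t$, at least half of the weight is on predictions with squared error at least $4\lambda$. The left side of (18) is then at most $(1+\exp(-1/8))/2<\exp(-1/32)$, while the right side is at least $\exp(-1/32)$.

The product over $t\le N$ of the left sides of (18) is $M^{-1}\sum_kW_k[N+1]\ge W_p[N+1]/M$. Taking logarithms and using (17) proves (b). ∎

*Proof of Theorem 5:* We first prove (8). Let
$$r=\frac{\pi\ln(K_1+3)}{2p}.$$
Every ratio is at least one, so we may assume $r\le1$. Take $a=1$, $b=(1-z)^p$, and $\eta=r^{2p}$. After any $x^L$, the next sample may equal the prediction of either filter. The two guarantees therefore imply
$$D[L+1]^2\le\Bigl(\sqrt{K_1E_L(x,a)}+\sqrt{K_pE_L(x,b)}\Bigr)^2\le(K_1+\eta K_p)\Bigl(E_L(x,a)+\frac{E_L(x,b)}\eta\Bigr).$$
Lemma 1(b) applies with $\chi=1+4^p/\eta$. Letting $L\to\infty$ gives
$$K_1+\eta K_p\ge\mathcal M_\eta-1-\eta .$$
Since $\langle\ln|1-z|\rangle=0$ and $|1-\exp(i\theta)|\le|\theta|$,
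$$\ln\mathcal M_\eta\ge2p\Bigl\langle\ln_+\frac r{|1-z|}\Bigr\rangle\ge\frac p\pi\int_{-r}^r\ln\frac r{|\theta|}\,d\theta=\frac{2pr}\pi=\ln(K_1+3).$$
Thus $\eta K_p\ge1$, which is (8).

The upper bound uses the following estimate, valid for every $b\in\mathcal S_k$ and $r>0$:
$$\bigl\langle\ln(|b|^2+r^{2k})\bigr\rangle\le kr. \tag{19}$$
Since $|b|^2+r^{2k}\le\prod_j(|1-\alpha_jz|^2+r^2)$, it suffices to treat one factor. Write $|1-\alpha z|^2+r^2=h|1-\alpha'z|^2$ with $|\alpha'|<1$. The logarithmic mean of this factor is $\ln h\ge0$. Comparing coefficients gives $(h-1)(h-|\alpha|^2)=r^2h$. Hence $\ln h\le(h-1)/\sqrt h\le r$, which proves (19).

For $j\ge1$, set
$$k_j=\lceil\exp\sqrt j\,\rceil,\qquad \omega_j=(j^2k_j)^{2k_j}.$$
While the past is identically zero, predict zero. Afterward, choose $j$ to minimize $\omega_jE_{t-1}^{k_j}(x)$, and use stable least squares of order $k_j$. The minimum exists because every batch error is at least the square of the first nonzero sample.

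Fix $n$ and $a\in\mathcal S_p$, and put $E=E_n(x,a)$. Let $i$ be the first index with $k_i\ge p$. The first nonzero sample costs at most $E$. For each index $j$ that is used, let $t_j\le n$ be its last use, and let $b$ attain $E^{k_j}_{t_j-1}(x)$. The selection rule gives
$$E_{t_j-1}(x,b)\le\omega_iE/\omega_j .$$
By Theorem 1, the uses of $j$ before $t_j$ cost at most $Ck_j^2\beta^{k_j}\omega_iE/\omega_j$ in total. By (10), the same quantity bounds the squared distance at time $t_j$ between our prediction and that of $b$.

It remains to compare the predictions of $b$ and $a$ at time $t_j$. Take $\eta=4^{-p}/\omega_j$, so that $\eta|a|^2\le1/\omega_j$. Applying (19) with $r=1/(j^2k_j)$ gives
$$\mathcal M_\eta\le\exp(1/j^2)\le1+2/j^2 .$$
Lemma 1(a), at order $\max(p,k_j)$ and with $k\to\infty$, now yields
$$D[t_j]^2\le\frac2{j^2}(1+4^p\omega_i)E .$$
The times $t_j$ are distinct, so $\sum_j(ax)[t_j]^2\le E$. Adding all contributions,
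$$l_n(x,\hat x)\le CE+C\omega_iE\sum_{j\ge1}\Bigl(\frac{k_j^2\beta^{k_j}}{\omega_j}+\frac{4^p}{j^2}\Bigr)\le C4^p\omega_iE .$$
Finally, $k_i=(1+o(1))p$ and $i=O(\ln^2p)$. Therefore $\ln(C4^p\omega_i)=(2+o(1))p\ln p$. ∎

## IV. ALGORITHMIC ISSUES

The set $\mathcal S_p$ is not convex in general, and we do not claim that stable least squares can be computed efficiently. A convex substitute is available at the price of a larger base.

Minimize the error over the last $p$ samples among the filters in $\mathcal B_p$. This is a least-squares problem with one norm constraint. Identity (9) with $g=1$, together with $\|a\|,\|b\|\le2^p$, shows that the resulting error satisfies
$$\zeta_t^2\le C4^p\sum_{i=0}^p(ax)[t-i]^2\qquad\text{for all }a\in\mathcal S_p .$$
Using this in place of (11) gives the upper bounds of Theorems 1 and 2 with 4 in place of $\beta$. Theorem 3 holds unchanged.

The predictors of Theorem 4 need only regularized and norm-constrained least squares. In part (b), the mixture differs from that of [1] by saturating the losses in the weights and clipping the predictions around their weighted median. All results assume exact arithmetic. Since the signal is unbounded, the word length of an implementation must depend on its dynamic range.

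## V. EXAMPLES

The obstruction in Lemma 2 is visible at low orders. Consider the samples $4,0,-27$. The filters $(1-z)^3$ and $(1+z)^3$ have residuals
$$(4,-12,-15)\qquad\text{and}\qquad(4,12,-15),$$
each with energy 385. Their next predictions are $-77$ and $77$. Hence no predictor has ratio below $77^2/385=15.4$ at order three.

For the pair $(1\mp z)^p$, Lemma 1 shows that the supremum of the squared disagreement, per unit of combined past error, is exactly $\mathcal M_1-2$. Spectral factorization gives the following values.

| $p$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\mathcal M_1$ | 4 | $6+4\sqrt2\approx11.66$ | 36 | $\approx113.2$ |
| $\beta^p$ (rounded) | 3.21 | 10.30 | 33.07 | 106.2 |

At order ten, two minimum-phase filters whose past squared errors sum to one can disagree about the next sample by more than 300.

As an example of the positive results, let $x[t]=A\cos(\omega t+\theta)+\nu[t]$. Here $\theta$ is uniform, and $\nu$ is any stationary noise independent of $\theta$, with $\mathbb E\nu[t]^2=s^2$. Applying (3) to $1-2z\cos\omega+z^2$ gives a filter of order $2k$ that removes the sinusoid, so
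$$\sigma_{2k}^2\le s^2\exp(8/k).$$
Take $\lambda=100s^2$ in Corollary 2, and compare with $k$ of order $(n/\ln n)^{1/3}$. The order-weighted predictor has expected saturating loss at most
$$s^2\bigl(1+C(\ln n/n)^{1/3}\bigr).$$
This holds uniformly in the amplitude, the frequency, and the law of the noise.

## VI. CONCLUDING REMARKS

Linear prediction admits guarantees that involve neither the amplitude of the signal nor its mixing rate. Their cost in squared error grows at the exact rate $\exp(4Gp/\pi)$, both as a competitive ratio and as a sample size. The cost comes from the ability of two minimum-phase filters to fit the same past and then disagree sharply. Persistent innovations make this event rare, and a saturating loss limits its effect. The same disagreement formula, applied to filters of different orders, gives the rate $p^{(2+o(1))p}$ when the order is unknown.

Several questions remain. We have not determined the polynomial factors in Theorems 1 and 2, whether the logarithm in (5) is needed, or the best powers of $p$ in Theorems 3 and 4. We also do not know whether the base $\beta$ is attainable in polynomial time, or whether one predictor can satisfy Theorem 4 for all orders and all saturation levels at once.
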